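\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tail}{P_{\rm tail}}

\title{Private Multiplicative Coresets for the Moments and\\ Robust Losses of Any Subsamplable Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahpud and Sheffet showed that if $m$ random points of a dataset in $\R^d$ reproduce its second moment matrix, then about $m\sqrt d$ points suffice to approximate that matrix privately. We show that the same hypothesis yields much more than the matrix. From $\tilde O(m\sqrt d/(\epsilon\gamma^2))$ points, an $(\epsilon,\delta)$-differentially private algorithm can release one weighted synthetic dataset that preserves $\sum_i g(\ip{x_i}{u})$ within a factor $1\pm\gamma$, for all $u$ and all symmetric monotone losses $g$ of at most quadratic growth. These include every moment of order $q\le2$ and the Huber, Cauchy and Tukey losses. As in their work, a few tail points are left out of the lower estimate. There is also an additive term, which disappears for moments in their setting. The bound is optimal in $m$, $d$ and $\gamma$ up to logarithmic factors.

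The overhead $\sqrt d$ also suffices for each fixed moment of order $p>2$ that is subsamplable. With no assumption on the input, leaving out $\tilde O(d^{(p+1)/2}/(\epsilon\gamma^p))$ points suffices. The algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

Regression, subspace fitting and many robust procedures see a dataset $X=(x_1,\dots,x_n)$ in $\R^d$ only through sums
\[
L_X(g,u)=\sum_{i}g(\ip{x_i}{u}),
\]
where $g$ is a loss and $u\in\R^d$. The interesting $u$ are those for which the sum is small, so a useful summary needs multiplicative accuracy. Without privacy, the standard summary is a \emph{coreset}: a weighted subsample that preserves these sums within a factor $1\pm\gamma$. A subsample exposes the records it contains.

For $g(t)=t^2$, Mahpud and Sheffet~\cite{MS} compared the cost of privacy with the cost of subsampling. If $m$ random points give a constant-factor approximation, then about $m\sqrt d$ points give a private one. Their algorithm adds Gaussian noise to the second moment matrix. Already for $g(t)=|t|$ there is no such matrix, and general methods for private query release lead to $md^{3/2}$ points (Section~\ref{sec:baseline}). Is the overhead $\sqrt d$ peculiar to quadratic forms? We prove that it is not.

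\paragraph{Subsamplability Assumption.} Fix a real $p\ge2$ throughout.

\begin{definition}
Let $M(u)=\frac1n\sum_i|\ip{x_i}{u}|^p$, and let $\hat M$ be the same average over $m$ points drawn i.i.d.\ from $X$. Call $X$ \emph{$(m,\alpha,\beta)$-subsamplable of order $p$} if, with probability at least $1-\beta$,
\[
(1-\alpha)M(u)\le\hat M(u)\le(1+\alpha)M(u)\qquad\text{for all }u.
\]
Its \emph{tail} is $\tail=\{x\in X:\ |\ip xu|^p>m(1+\alpha)M(u)\text{ for some }u\}$.
\end{definition}

For $p=2$ these are the notions of~\cite{MS}, except that we require only one sample size.

\begin{definition}
An even function $g:\R\to[0,\infty)$ with $g(0)=0$ is \emph{$p$-admissible} if
\[
g(s)\le g(t)\le(t/s)^p\,g(s)\qquad\text{whenever }0<s\le t.
\]
\end{definition}

Examples are $|t|^q$ for $0<q\le p$, the Huber loss, $\ln(1+t^2)$, Tukey's biweight and $\min(t^2,1)$.

\paragraph{Contributions.} We give an algorithm whose output is a coreset for all $p$-admissible losses at once (Theorem~\ref{thm:main}).
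\begin{itemize}
\item On subsamplable inputs, with any fixed $\alpha,\beta<1$, it needs $n=\tilde O(m\sqrt d/(\epsilon\gamma^p))$. If the records come from a known set of size $e^B$, then $\sqrt d$ becomes $\sqrt B$.
\item On arbitrary inputs it leaves out $\tilde O(d^{(p+1)/2}/(\epsilon\gamma^p))$ points. In particular, a private $\ell_1$ subspace embedding costs $\tilde O(d^{3/2}/(\epsilon\gamma^2))$ points.
\item Any algorithm with the first guarantee needs $\tilde\Omega(m\sqrt d/\gamma^2)$ points (Theorem~\ref{thm:lower}). So the dependence on $m$ and $d$ is optimal for every $p$, and the dependence on $\gamma$ is optimal for $p=2$.
\end{itemize}

The proof has two main parts. The first is a private form of Bernstein's inequality (Lemma~\ref{lem:fit}). It produces a measure $\mu$ that matches $X$ on a family of tests about as well as a subsample at rate $\epsilon/\sqrt B$ would. Each test is charged its own description length, and the family may depend on $\mu$ itself.

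The second part uses this dependence. A direction that matters to few records has a short approximate description. The usual descriptions refer to the data and cannot be published. We construct them from the synthetic measure, in such a way that they remain valid on the private points (Lemma~\ref{lem:approx}). A shrinking recursion in the style of~\cite{KLSU,MS} reduces every input to the case that these two parts handle.

The result has limits. It concerns sample size only, since the algorithm searches exponentially large sets. It gives approximate rather than concentrated privacy. For the quadratic loss alone, the algorithm of~\cite{MS} is efficient and depends better on $\gamma$. We do not settle whether overhead $\sqrt B$ suffices for \emph{every} subsamplable statistic, or for inputs assumed subsamplable only at an order below $2$.

\paragraph{Organization.} Section~\ref{sec:prelim} collects notation and cited facts. Section~\ref{sec:tech} gives the baseline, the algorithm, its analysis and the lower bound. Section~\ref{sec:apps} gives applications. The geometric lemmas are proved in Appendix~\ref{sec:missing}.

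\paragraph{Related Work.} Private second moment estimation is studied in~\cite{DTTZ,KLSU,BHS,MS}, and Narayanan~\cite{Nar} proved the tight lower bound for Gaussians. Recent work treats John ellipsoids~\cite{MOS} and monotone statistics~\cite{BLMS}. Private coresets were introduced by Feldman et al.~\cite{FFKN}, with an additive error that scales with the diameter of the domain. Computational obstacles to private synthetic data and coresets appear in~\cite{UV,GGK}.

Non-private $\ell_p$ subspace embeddings go back to~\cite{Lewis,BLM}, and Jambulapati et al.~\cite{JLLS} treat general losses by covering at many scales. Our covering argument follows this tradition and uses Maurey's sampling method~\cite{Pisier}.

Our fitting procedure builds on private multiplicative weights~\cite{HR,HLM}, with the second-order update of~\cite{CMS}. The closest result is the relative-error mechanism of Ghazi et al.~\cite{PREM}. It handles a fixed family $Q$ and charges $\log|Q|$ to each query. Charging privacy separately to each record is an idea from~\cite{FZ,CL}, and chaining was used for private release in~\cite{BBNS}. The link between privacy and short randomized descriptions comes from~\cite{BNS,FX}.

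\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} All measures are nonnegative and finitely supported, and a dataset is identified with its counting measure. We write
\[
\mu(f)=\sum_x\mu(x)f(x),\qquad L_\mu(g,u)=\sum_x\mu(x)g(\ip xu),\qquad F_\mu(u)=\sum_x\mu(x)|\ip xu|^p .
\]
A measure $\lambda$ \emph{$k$-dominates} a set $V$ if $k|\ip xu|^p\le F_\lambda(u)$ for all $x\in V$ and $u\in\R^d$. The norm $\|\cdot\|$ is Euclidean. Constants $C_p$ depend only on $p$. The notation $\tilde O$ hides a factor $C_p\log^{C_p}(ndB/(\gamma r\delta\xi))$ in the parameters of Theorem~\ref{thm:main}.

\begin{definition}[\cite{DMNS}]
An algorithm $\mathcal A$ is \emph{$(\epsilon,\delta)$-DP} if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]+\delta$ for every event $S$ and all $X,X'$ that differ by replacing one record.
\end{definition}

\begin{fact}[a standard consequence of~\cite{Lewis}]\label{fact:lewis}
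For $y_1,\dots,y_n\in\R^d$,
\[
\sum_i\sup_u\frac{|\ip{y_i}{u}|^p}{\sum_j|\ip{y_j}{u}|^p}\le d^{p/2},\qquad\text{where }0/0=0.
\]
\end{fact}

\begin{fact}[\cite{BLM}]\label{fact:blm}
For every measure $\lambda$ on $\R^d$ there is a linear map $E:\R^d\to\R^{d'}$, with $d'\le C_pd^{p/2}\log(2d)$, such that $F_\lambda(u)^{1/p}\le\|Eu\|_p\le2F_\lambda(u)^{1/p}$ for all $u$.
\end{fact}

\begin{fact}[\cite{vBE}]\label{fact:vbe}
Independent centered random variables satisfy $\E|\sum_iZ_i|^q\le2\sum_i\E|Z_i|^q$ for $1\le q\le2$.
\end{fact}

\begin{fact}[\cite{BUV}, for marginals of width $\Theta(d)$]\label{fact:buv}
There is $c>0$ such that the following holds for large $d$ and $d^{-1/3}\le a\le c$. For some $N\ge d^{3/2}/(a^2\,\mathrm{polylog}\,d)$, no $(1,N^{-2})$-DP algorithm on $N$ rows from $\{0,1\}^d$ answers all monotone conjunction counts within $\pm aN$ with probability $9/10$. By complementing bits, the same holds for disjunctions.
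\end{fact}

\section{Technical Analysis}\label{sec:tech}

\subsection{Baseline}\label{sec:baseline}

Suppose the tail is empty, so that $X$ $k$-dominates itself with $k\approx n/m$. Admissibility gives $L_X(g,u)\ge k\max_i g(\ip{x_i}{u})$. Thus each query, once scaled into $[0,1]$, has answer at least $k$. Grant this scaling for free. A net of directions has $\log|Q|=\tilde\Theta(d)$, and a net of records has $\log|U|=\tilde\Theta(d)$. The mechanism of~\cite{PREM} has relative error $\gamma$ and additive error $\tilde O(\sqrt{\log|U|}\log|Q|/(\epsilon\gamma))$. Making this bound at most $\gamma k$ requires $n\approx md^{3/2}/(\epsilon\gamma^2)$. We remove the factor $\log|Q|\approx d$.

\subsection{Main Algorithm and Theorem}

The following definition identifies the points that the algorithm never alters.

\begin{definition}
For weights $a\in[0,1]^n$ let $F_a(u)=\sum_ia_i|\ip{x_i}{u}|^p$. The weights are \emph{$k$-flat} if $ka_i|\ip{x_i}{u}|^p\le F_a(u)$ for all $i$ and $u$. The \emph{$k$-core} $X_{[k]}$ consists of the records that have weight $1$ in some $k$-flat weighting.
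\end{definition}

\begin{theorem}\label{thm:main}
Let $U$ be a subset of the unit ball of size at most $e^B$, where $B\ge1$. Alternatively, let $U$ be the whole unit ball and $B=d$. Let $\epsilon\in(0,1]$ and $\gamma,r,\delta,\xi\in(0,1/3]$. There is
\[
k=\tilde O\!\left(\frac{\sqrt B}{\epsilon\gamma^p}\right)
\]
such that Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP and has the following guarantee on every $X\in U^n$. With probability at least $1-\xi$, its output $\mu$ satisfies, for all $p$-admissible $g$ and all $u\in\R^d$,
\begin{equation}\label{eq:main}
(1-\gamma)L_{X_{[k]}}(g,u)-6n\,g(r\|u\|)\ \le\ L_\mu(g,u)\ \le\ (1+\gamma)L_X(g,u)+6n\,g(r\|u\|).
\end{equation}
Moreover:
\begin{enumerate}
\item At most $kd^{p/2}$ records lie outside $X_{[k]}$.
\item Suppose $X$ is $(m,\alpha,\beta)$-subsamplable of order $p$, with $\alpha,\beta<1$, and
\[
n\ge\frac{1+\alpha}{(1-\alpha)(1-\beta)}\,mk.
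\]
Then $X_{[k]}\supseteq X\setminus\tail$, and $|\tail|\le\frac nm\ln\frac1{1-\beta}$.
\end{enumerate}
\end{theorem}

The parameter $r$ is a resolution, and it enters $k$ only through $\log(1/r)$. Section~\ref{sec:apps} removes the additive term in two settings.

For $c:U\to[0,1]$, write $c\star X$ and $c\star U$ for the images of $X$ and $U$ under $x\mapsto c(x)^{1/p}x$. The number $k_0$ and the rules $\T_\nu$ below are defined before Lemma~\ref{lem:dominated}. We set $k=64\cdot4^pk_0$.

\begin{algorithm}[ht]
\caption{Private Coreset}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\gamma_0=\gamma/40$, $r_0=\min(r,\gamma_0/(3n))$ and $K=\lceil p\log_2(\sqrt d/r)\rceil$.
\STATE If $U$ is the ball, replace it by a $\zeta$-net of size at most $(3/\zeta)^d$, where $\zeta=\min(r\gamma_0/(2p),16^{-K}/n)$, and round each record to the net.
\STATE If $k>n$, \textbf{return} the zero measure.
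\STATE Let $\nu_0$ put mass $nd^{p/2}$ on each standard basis vector.
\FOR{$t=0,\dots,K-1$}
\STATE Let $c_t(x)$ be the largest $c\in[0,1]$ such that $\nu_t$ $32k_0$-dominates $\{c^{1/p}x\}$.
\STATE $\mu_t\gets\textsc{Fit}(c_t\star X,\ c_t\star U,\ \T_{\nu_t})$ and $\nu_{t+1}\gets\mu_t+\nu_t/8$.
\ENDFOR
\STATE Let $\bar c(x)=\max_{0\le t<K}2^{t+1-K}c_t(x)$ and $\bar\nu=2^{-K}\nu_0$.
\STATE \textbf{return} $\textsc{Fit}(\bar c\star X,\ \bar c\star U,\ \T_{\bar\nu})$.
\end{algorithmic}
\end{algorithm}

A \emph{test rule} $\T$ on a finite set $V$ assigns to each measure $\mu$ on $V$ a finite list $\T(\mu)$ of functions $f:V\to[-\frac12,\frac12]$. Each has a \emph{length} $\ell(f)\ge1$, and $\sum_{f\in\T(\mu)}e^{-\ell(f)}\le1$. The rule has no access to $X$. Every call to \textsc{Fit} uses
\begin{gather*}
b=1+\ln(n|U|),\qquad J=\lfloor\log_2n\rfloor+1,\qquad T=\lceil2nb\rceil+1,\\
\Delta=\ln\frac{4JT(K+1)}{\xi},\qquad \tau=\frac{21\sqrt{(K+1)Jb}\,\ln(1/\delta)}{\epsilon},\qquad \kappa=3J\Delta\tau=\tilde O(\sqrt B/\epsilon).
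\end{gather*}

\begin{algorithm}[ht]
\caption{$\textsc{Fit}(X,V,\T)$}
\begin{algorithmic}[1]
\STATE Give each $x\in V$ level $0$, charge $0$ and weight $\mu(x)=1/|V|$.
\FOR{$T$ rounds}
\STATE For $f\in\T(\mu)$ and $0\le j<J$, let $f_j$ equal $f$ on points of level $j$ and $0$ elsewhere. Its score is $s(f_j)=X(f_j-2f_j^2)-\mu(f_j)$.
\STATE Draw an outcome with probability proportional to $1$ for \textsc{stop}, and to $\exp(s(f_j)/\tau-\ell(f)-\Delta)$ for $(f,j)$. On \textsc{stop}, \textbf{return} $\mu$.
\STATE For each $x\in V$, multiply $\mu(x)$ by $1+f_j(x)$ and add $f_j(x)^2$ to the charge of $x$.
\STATE Move each point of charge at least $2b$ up one level. Reset its charge to $0$. Reset its weight to $1/|V|$, or to $0$ if its new level is $J$.
\ENDFOR
\STATE \textbf{return} $\mu$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm's Analysis}

The number of rounds is far too large for ordinary composition. Privacy holds because the selected tests charge each record little in total.

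\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{lemma}

\begin{proof}
The output is a function of the sequence of all draws. Earlier draws determine the shrinking map, the levels, the measure $\mu$ and the list of outcomes. Let $P,P'$ be the laws of this sequence on two neighboring inputs.

At draw $t$, let $x,x'$ be the current images of the two differing records. The log-weights of an outcome under the two inputs differ by $z=0$ for \textsc{stop}, and by
\[
z=\frac{(f_j-2f_j^2)(x')-(f_j-2f_j^2)(x)}{\tau}
\]
for $(f,j)$. Since $|y-2y^2|\le2|y|\le1$ for $|y|\le\frac12$, we have $|z|\le2/\tau$ and $z^2\le8(f_j(x)^2+f_j(x')^2)/\tau^2$. In one call, any point of $V$ is charged at most $J(2b+\frac14)\le3Jb$. So on every sequence of draws the realized values $z_t$ satisfy
\[
\sum_tz_t^2\le v:=48(K+1)Jb/\tau^2 .
\]

Let $\E_t$ denote expectation under $P$ given the earlier draws. By Jensen's inequality,
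\[
\frac{P'}{P}=\prod_t\frac{e^{z_t}}{\E_te^{z_t}}\le\exp\sum_t(z_t-\E_tz_t).
\]
Put $\omega=3\ln(1/\delta)/\epsilon$, so that $|\omega z_t|\le\frac12$. For $y\ge-\frac12$ we have $e^{y-y^2}\le1+y$. Hence
\[
\E_te^{\omega z_t-\omega^2z_t^2}\le1+\omega\E_tz_t\le e^{\omega\E_tz_t}.
\]
The partial products of $\exp(\omega z_t-\omega\E_tz_t-\omega^2z_t^2)$ therefore form a supermartingale, and $\E_P(P'/P)^\omega\le e^{\omega^2v}\le1/\delta$. Markov's inequality gives
\[
P'\big[P'/P>e^\epsilon\big]\le e^{-(\omega-1)\epsilon}/\delta\le\delta.\qedhere
\]
\end{proof}

Capping the charges could discard records. The levels prevent this, because at most half of the records that enter a level ever leave it.

\begin{lemma}\label{lem:fit}
Let $|V|\le|U|$ and $X\in V^n$, and let $\T$ be any test rule. With probability at least $1-\xi/(K+1)$, the output $\mu$ of \textsc{Fit} satisfies
\begin{equation}\label{eq:pass}
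X(f)-\mu(f)\le2X(f^2)+\kappa\,\ell(f)\qquad\text{for all }f\in\T(\mu).
\end{equation}
\end{lemma}

\begin{proof}
In any round, a pair of score at most $1$ is drawn with probability at most $eJe^{-\Delta}$. If some pair has score above $\tau(\ell(f)+2\Delta)$, then \textsc{stop} is drawn with probability at most $e^{-\Delta}$. Except with probability $4JTe^{-\Delta}=\xi/(K+1)$, neither event ever occurs. Assume this.

Fix $j<J$, and let $n_j$ be the number of records that ever reach level $j$. Let $f^1,f^2,\dots$ be the restricted functions drawn for this level. Let $s_1,s_2,\dots$ be their scores and $\mu^1,\mu^2,\dots$ the measures at those times. Put
\[
w(x)=\frac1{|V|}\prod_t(1+f^t(x)),\qquad Z=\sum_{x\in V}w(x).
\]
While $x$ has level $j$, its weight is the partial product in $w(x)$. At other times $f^t(x)=0$. Hence $Z=1+\sum_t\mu^t(f^t)$. Using $y-y^2\le\ln(1+y)$ and $w(x)\le Z$, we get
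\begin{equation}\label{eq:potential}
\sum_t\Big(s_t+X\big((f^t)^2\big)\Big)=\sum_tX\big(f^t-(f^t)^2\big)-(Z-1)\le n_j\ln(|V|Z)-Z+1.
\end{equation}
If $n_j\ge1$, the right side is largest at $Z=n_j$ and is at most $n_jb$. If $n_j=0$, it is below $1$. Then there is no update at this level, since each $s_t>1$. In both cases the left side is at most $n_jb$.

A record that leaves level $j$ contributes at least $2b$ to the left side of~\eqref{eq:potential}. So $n_{j+1}\le n_j/2$, and no record reaches level $J$. The number of updates is at most $\sum_jn_jb\le2nb<T$, so the procedure ends with \textsc{stop}. At that time every pair has $s(f_j)\le\tau(\ell(f)+2\Delta)\le3\Delta\tau\ell(f)$. Level $J$ carries neither records nor weight, so summing over $j<J$ gives~\eqref{eq:pass}.
\end{proof}

We now construct the tests. A \emph{ramp} is an even $1$-Lipschitz function $\varphi$ that vanishes on $[0,1]$, is nondecreasing on $[1,2]$ and is constant on $[2,\infty)$. Write
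\[
\varphi_u(x)=\varphi(\ip xu),\qquad h_u(x)=\min(|\ip xu|^p,1),
\]
so that $0\le\varphi_u\le h_u\le1$. Given a finite set $V$ and measures $\mu,\nu$, let
\[
Q_W=\Big\{u:\ \max_{x\in V}|\ip xu|\le1/r_0,\quad\mu(h_u)+F_\nu(u)\le W\Big\}.
\]
The next lemma is proved in Appendix~\ref{sec:missing}. The dimension enters it only logarithmically, and the family it provides does not depend on $X$.

\begin{lemma}\label{lem:approx}
Let $\theta\in(0,\frac1{12}]$ and $\Lambda=C_p\log^3(nd/(\theta r_0))$, with $C_p$ large enough. Suppose $\mu$ is a measure on $V$ with $\mu(V)\le3n$, and $\mu+\nu$ $k_0$-dominates $V$, where $k_0\ge4$. For $k_0\le W\le6n/\theta$ and $\theta\le\eta\le1$ there is a family $\Psi(W,\eta)$ of functions $V\to[0,1]$ with
\[
\ln|\Psi(W,\eta)|\le\frac{\Lambda W}{k_0\eta^p}
\]
and the following property. For every $X\in V^n$, every ramp $\varphi$ and every $u\in Q_W$, some $\psi\in\Psi(W,\eta)$ satisfies $|\psi-\varphi_u|\le\eta h_u$ outside a set of $(X+\mu)$-mass at most $\theta$. One may take $\Psi(W,1)=\{0\}$.
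\end{lemma}

Let $H=\lceil\log_2(1/r_0)\rceil$. Let $\theta\le\frac1{12}$ be the largest power of two with $34p2^pH\theta\log_2(1/\theta)\le\gamma_0$. Set
\[
I=\Big\lfloor\log_2\frac1{6\theta}\Big\rfloor,\qquad k_0=4\kappa\Lambda\theta^{-p}=\tilde O\big(\sqrt B/(\epsilon\gamma^p)\big).
\]
The list $\T_\nu(\mu)$ is given by the first case that applies.
\begin{enumerate}
\item[(a)] If $\mu(V)>3n$, it is the single test $f\equiv-\frac12$, of length $1$.
\item[(b)] If $\mu+\nu$ does not $k_0$-dominate $V$, fix $u$ with $\max_{x\in V}|\ip xu|=1$ and $F_{\mu+\nu}(u)<k_0$. The list is the single test $f(x)=\frac14|\ip xu|^p$, of length $1$.
\item[(c)] Otherwise, range over $W=2^ik_0\le6n/\theta$ with $i\ge0$, over $1\le j\le I$, and over $\psi\in\Psi(W,2^{-j})$ and $\psi'\in\Psi(W,2^{1-j})$. Let $q$ be $\psi-\psi'$ clipped to $[-3\cdot2^{-j},3\cdot2^{-j}]$. Include the tests $\pm\theta4^jq$, each of length $4\Lambda2^{i+jp}$.
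\end{enumerate}
This is a valid rule. In case (c) the tests are bounded by $3\theta2^I\le\frac12$, and $\sum_fe^{-\ell(f)}\le\sum_{i\ge0,\,j\ge1}2\exp(-2\Lambda2^{i+jp})\le1$.

\begin{lemma}\label{lem:dominated}
Let $X\in V^n$ and $k_0\le n$, and suppose $X+\nu$ $4k_0$-dominates $V$. Let $\mu$ satisfy~\eqref{eq:pass} for $\T_\nu$. Then for all $p$-admissible $g$, all $u$, and all $s>0$ with $s\ge r_0\max_{x\in V}|\ip xu|$,
\[
|L_X(g,u)-L_\mu(g,u)|\le\gamma_0\Big(L_X(g,u)+L_\mu(g,u)+\frac{g(s)}{s^p}F_\nu(u)\Big)+3n\,g(s).
\]
\end{lemma}

\begin{proof}
\emph{Only case (c) can apply to $\mu$.} Note that $\kappa\le k_0/4\le n/4$. In case (a), inequality~\eqref{eq:pass} gives $\mu(V)\le2n+2\kappa\le3n$, a contradiction. In case (b) it gives $F_X(u)\le2F_\mu(u)+8\kappa$. Then $F_{X+\nu}(u)<4k_0$, contradicting the hypothesis.

\emph{Ramps.} Let $\max_{x\in V}|\ip xu|\le1/r_0$ and put $w=\mu(h_u)+F_\nu(u)$. We claim that every ramp satisfies
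\begin{equation}\label{eq:ramp}
|X(\varphi_u)-\mu(\varphi_u)|\le68I\theta\,\big(X(h_u)+w\big).
\end{equation}
Let $D=\max_{x\in V}|\ip xu|$. If $D<1$, then $\varphi_u$ vanishes on $V$. Otherwise $k_0D^p\le F_{\mu+\nu}(u)\le D^pw$, so $w\ge k_0$. If $w>3n/\theta$, the claim holds because its left side is at most $3n$. In the remaining case choose $W=2^ik_0$ with $w\le W\le2w$.

Apply Lemma~\ref{lem:approx} with $\eta=2^{-j}$ to get $\psi_0=0,\psi_1,\dots,\psi_I$. Let $q_j$ be the clipped difference $\psi_j-\psi_{j-1}$. Outside two exceptional sets we have $|q_j|\le3\cdot2^{-j}h_u$, so $X(q_j^2)\le9\cdot4^{-j}(X(h_u)+2\theta)$. The tests $\pm\theta4^jq_j$ give
\begin{align*}
|X(q_j)-\mu(q_j)|&\le2\theta4^jX(q_j^2)+\frac{4\kappa\Lambda\,2^{j(p-2)}W}{\theta k_0}\\
&\le18\theta\big(X(h_u)+2\theta\big)+\theta W\ \le\ 18\theta\big(X(h_u)+W\big).
\end{align*}
Here we used $2^j\le1/\theta$ and the definition of $k_0$.

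Outside all the exceptional sets no clipping occurs, so $|\varphi_u-\sum_jq_j|\le2^{-I}h_u\le12\theta h_u$. On their union, which has $(X+\mu)$-mass at most $I\theta$, this difference is at most $4$. The total error is at most $(18I+12)\theta(X(h_u)+W)+4I\theta\le34I\theta(X(h_u)+W)$. This proves~\eqref{eq:ramp}.

\emph{General losses.} Let $s_j=2^js$ for $0\le j<H$. For $|t|\le2^Hs$, which covers all values of $\ip xu$ on $V$,
\[
g(t)=\min(g(t),g(s))+\sum_jg_j(t),\qquad g_j(t)=g\big(\min(\max(|t|,s_j),2s_j)\big)-g(s_j).
\]
For $s_j\le t\le t'\le2s_j$, admissibility gives
\[
g(t')-g(t)\le\frac{g(t)}{t^p}(t'^p-t^p)\le p2^{p-1}g(s_j)\frac{t'-t}{s_j}.
\]
So $g_j(t)=p2^{p-1}g(s_j)\varphi(t/s_j)$ for some ramp $\varphi$. Admissibility also gives
\[
g(s_j)\,h_{u/s_j}(x)\le g(\ip xu),\qquad g(s_j)F_\nu(u/s_j)\le\frac{g(s)}{s^p}F_\nu(u).
\]
Apply~\eqref{eq:ramp} to each $u/s_j$ and sum. The resulting coefficient is $34p2^pHI\theta\le\gamma_0$. The term $\min(g(t),g(s))$ adds an error of at most $3n\,g(s)$.
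\end{proof}

The last ingredient is proved in Appendix~\ref{sec:missing}. For $p=2$, item~1 is the coherence-reducing reweighting of Cohen et al.~\cite{CLMMPS}.

\begin{lemma}\label{lem:core}
Items 1 and 2 of Theorem~\ref{thm:main} hold for every $k>0$. Every $(m,\alpha,\beta)$-subsamplable $X$ of order $p$, with $\alpha,\beta<1$, also satisfies $F_{X\setminus\tail}\ge(1-\alpha)(1-\beta)F_X$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:privacy} and~\ref{lem:core}, only~\eqref{eq:main} remains. Rescaling the argument of $g$ preserves admissibility, so assume $\|u\|=1$.

If $k>n$, summing the flatness inequalities over $i$ shows that $F_a\equiv0$. The core then contains only zero vectors, and the zero measure is a valid output. So let $k\le n$. Assume that~\eqref{eq:pass} holds in all $K+1$ calls, which has probability at least $1-\xi$. First let $U$ be finite.

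\emph{The recursion.} Write $N_t=F_{\nu_t}(u)$ and $S_t=F_{c_t\star X}(u)$. By construction, $\nu_t$ $32k_0$-dominates $V=c_t\star U$. Apply Lemma~\ref{lem:dominated} with $g=|\cdot|^p$ and $s=r_0N_t^{1/p}$. Since $3ns^p\le\gamma_0N_t$, we get $|S_t-F_{\mu_t}(u)|\le\gamma_0(S_t+F_{\mu_t}(u)+2N_t)$. As $\gamma_0\le\frac1{40}$, this gives
\begin{equation}\label{eq:rec}
\tfrac12S_t+\tfrac1{16}N_t\ \le\ N_{t+1}\ \le\ 2S_t+\tfrac14N_t .
\end{equation}

\emph{Core points are never shrunk.} Every $k$-flat weighting $a$ satisfies
\begin{equation}\label{eq:flat}
64k_0\,a_i|\ip{x_i}{u}|^p\le F_a(u)+16^{-K}\qquad\text{for all $i$ and all unit $u$}.
\end{equation}
We show by induction that $N_t\ge\frac12(F_a(u)+16^{-t})$ for all unit $u$. This holds for $t=0$, since $N_0\ge n\ge F_a(u)$. If it holds for some $t<K$, then~\eqref{eq:flat} gives $c_t(x_i)\ge a_i$ for all $i$. Hence $S_t\ge F_a(u)$, and~\eqref{eq:rec} completes the step.

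In particular $\bar c(x_i)=1$ whenever $a_i=1$. By monotonicity of $g$, the dataset $\bar X=\bar c\star X$ satisfies
\begin{equation}\label{eq:sandwich}
L_{X_{[k]}}\le L_{\bar X}\le L_X .
\end{equation}

\emph{The last call.} Let $N'_t=2^{t+1-K}N_t$. By the definition of $\bar c$ we have $2^{t+1-K}S_t\le F_{\bar X}(u)$. So~\eqref{eq:rec} gives $N'_{t+1}\le4F_{\bar X}(u)+N'_t/2$, and therefore $N'_t\le8F_{\bar X}(u)+N'_0$. For every $x\in U$,
\[
32k_0\,\bar c(x)|\ip xu|^p\le\max_{t<K}N'_t\le8F_{\bar X+\bar\nu}(u).
\]
Thus $\bar X+\bar\nu$ $4k_0$-dominates $\bar c\star U$. Also $F_{\bar\nu}(u)\le2^{-K}nd^{p/2}\le nr^p$. Lemma~\ref{lem:dominated} with $s=r$ now gives
\begin{equation}\label{eq:last}
(1-2\gamma_0)L_{\bar X}-4n\,g(r)\le L_\mu\le(1+3\gamma_0)L_{\bar X}+4n\,g(r).
\end{equation}
With~\eqref{eq:sandwich}, this proves~\eqref{eq:main} for finite $U$.

\emph{Rounding.} Let $U$ be the ball, and let $x'_i$ be the rounded records. Let $a$ be $k$-flat for the original records, and let $F'_a$ be its sum over the rounded ones. Two uses of $|y+y'|^p\le2^{p-1}(|y|^p+|y'|^p)$ give
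\[
ka_i|\ip{x'_i}{u}|^p\le2^{p-1}\big(F_a(u)+k\zeta^p\big)\le4^p\big(F'_a(u)+n\zeta^p\big).
\]
So~\eqref{eq:flat} holds for the rounded records, and rounded core points are not shrunk.

Finally, if $|t-t'|\le\zeta$ then $g(t')\le(1+\gamma_0)g(t)+g(r)$. Indeed, either $|t'|<r$, or $g(t')\le(1-\zeta/r)^{-p}g(t)$. Using this in both directions, together with~\eqref{eq:last}, gives~\eqref{eq:main}.
\end{proof}

\subsection{A Lower Bound}

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that the following holds. Let $p\ge2$, let $d$ be large, and let $m\ge Cd\ln d$ and $d^{-1/3}\le\gamma\le c$. For some
\[
n\ge\frac{m\sqrt d}{\gamma^2\,\mathrm{polylog}\,d},
\]
no $(1,n^{-2})$-DP algorithm achieves~\eqref{eq:main} with probability $9/10$, with $r=1/(50nd^2)$ and with $X\setminus\tail$ in place of $X_{[k]}$, on all inputs in the unit ball that are $(m,\frac12,\frac1d)$-subsamplable of order $p$.
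\end{theorem}

\begin{proof}
Take $N$ from Fact~\ref{fact:buv} with $a=4\gamma$. Put $N'=\lceil N/d\rceil$ and $n=\lceil2mN'/(C\ln d)\rceil$, so that $n\ge N+dN'$. Given $N$ Boolean rows $y$, form $X$ from the points $y/(20d)$, from $N'$ copies of each standard basis vector, and from zeros.

Each Boolean row contributes at most $d^{p-1}\|u\|_p^p/(20d)^p\le\|u\|_p^p/(400d)$ to $F_X(u)$. Hence $M(u)$ is between $1$ and $1.01$ times $(N'/n)\|u\|_p^p$. For large $C$, Chernoff bounds show that the following holds for a sample of size $m$ with probability $1-1/d$. Each basis vector appears $(1\pm0.1)mN'/n$ times, and at most $2mdN'/n$ Boolean rows appear. So $X$ is subsamplable as stated. Its tail is empty, since $|\ip xu|^p\le\|u\|_p^p\le mM(u)$ for $x\in X$.

Take $g(t)=\min((20dt)^2,1)$, and let $u$ be the indicator vector of $S\subseteq[d]$. Then $L_X(g,u)$ is $|S|N'$ plus the count of the disjunction over $S$, and it is at most $3N$. Also $6n\,g(r\|u\|)\le1\le\gamma N$. So~\eqref{eq:main} would answer all disjunctions within $4\gamma N$, contradicting Fact~\ref{fact:buv}.
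\end{proof}

The same argument applies to the points $y/(20d)$ alone. If at most $2\gamma N$ records were left out of the lower estimate, the error would again be at most $4\gamma N$. So on arbitrary inputs $\tilde\Omega(d^{3/2}/\gamma)$ records must be left out. For $p=2$, item~1 of Theorem~\ref{thm:main} therefore has the optimal power of $d$.

\section{Applications}\label{sec:apps}

\subsection{Private $\ell_q$ Subspace Embeddings}

Under the range assumptions of~\cite{MS}, the guarantee for moments has no additive term.

\begin{corollary}
Fix $\alpha,\beta<1$ and $q_0\in(0,p]$. Let $X$ be $(m,\alpha,\beta)$-subsamplable of order $p$. Suppose that $\|x_i\|\le R$ and that all eigenvalues of $\frac1n\sum_ix_ix_i^\top$ are at least $1$. Then $n=\tilde O(m\sqrt d/(\epsilon\gamma^p))\cdot\mathrm{polylog}(2R)$ points suffice for an $(\epsilon,\delta)$-DP algorithm to output, with probability $1-\xi$, a measure $\mu$ with
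\[
(1-\gamma)\sum_{x\in X\setminus\tail}\|Ax\|^q\ \le\ \sum_y\mu(y)\|Ay\|^q\ \le\ (1+\gamma)\sum_{x\in X}\|Ax\|^q
\]
for all $q\in[q_0,p]$ and all matrices $A$ with $d$ columns.
\end{corollary}

\begin{proof}
Divide the records by $R$, and put $c_0=(1-\alpha)(1-\beta)$. For unit $u$, Lemma~\ref{lem:core} and Jensen's inequality give
\[
L_{X\setminus\tail}(|\cdot|^q,u)\ge F_{X\setminus\tail}(u)\ge c_0nR^{-p}.
\]
Apply Theorem~\ref{thm:main} with accuracy $\gamma/2$ and $r=\min\big(\frac13,(\gamma c_0R^{-p}/12)^{1/q_0}\big)$. The additive term is at most $\gamma/2$ times the left side above. This proves the claim when $A$ has one row. In general, $\|Ax\|^q$ is a fixed multiple of $\E|\ip{x}{A^\top z}|^q$ for a standard Gaussian vector $z$.
\end{proof}

Taking $A$ to be an orthogonal projection gives a private coreset for $\ell_q$ subspace fitting, for all subspaces of all dimensions.

\subsection{Arbitrary Input with Outliers}

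Let each record consist of features and a response, so that residuals have the form $\ip{x}{u}$ with $u=(w,-1)$. Run Algorithm~\ref{alg:main} once with $p=2$. An analyst may then choose any $2$-admissible loss and any set $\mathcal C$ of such vectors of norm at most $D$. By~\eqref{eq:main}, a minimizer $\hat u$ of $L_\mu(g,\cdot)$ over $\mathcal C$ satisfies
\[
(1-\gamma)L_{X_{[k]}}(g,\hat u)\le(1+\gamma)\inf_{u\in\mathcal C}L_X(g,u)+12n\,g(rD).
\]
The same $\tilde O(d^{3/2}/(\epsilon\gamma^2))$ records are left out for every such choice, and further choices cost no privacy. Nothing is assumed about the number or the position of outliers in the unit ball.

\subsection{Hypergraph Cuts}

Let the records be hyperedges of size at most $h$ on $d$ vertices. Following~\cite{KPS}, encode a hyperedge $e$ with first vertex $v$ as $x_e=(\mathbf 1_e-|e|\mathbf 1_{\{v\}})/h$. Then $h\ip{x_e}{\mathbf 1_S}$ is an integer, and it is nonzero exactly when $S$ cuts $e$. So $g(t)=\min(h^2t^2,1)$ gives the cut function, and $B\le h\ln(d+1)$.

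Run the algorithm with $p=2$, accuracy $\gamma/2$, and $r$ chosen so that $6nh^2r^2d=\gamma/2$. Report estimates below $\frac12$ as zero. Since cut values are integers, every reported value lies between $1-\gamma$ times the cut of the core and $1+\gamma$ times the true cut. The core omits $\tilde O(d\sqrt h/(\epsilon\gamma^2))$ hyperedges.

\begin{thebibliography}{99}\small
\bibitem{vBE} B.~von Bahr, C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 1965.
\bibitem{BNS} A.~Beimel, K.~Nissim, U.~Stemmer. Characterizing the sample complexity of private learners. ITCS 2013.
\bibitem{BBNS} J.~B{\l}asiok, M.~Bun, A.~Nikolov, T.~Steinke. Towards instance-optimal private query release. SODA 2019.
\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 1989.
\bibitem{BHS} G.~Brown, S.~Hopkins, A.~Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
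\bibitem{BLMS} G.~Brown, E.~Linder, M.~Majid, V.~Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
\bibitem{BUV} M.~Bun, J.~Ullman, S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{SIAM J. Comput.}, 2018.
\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem{CL} E.~Cohen, X.~Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
\bibitem{CLMMPS} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, A.~Sidford. Uniform sampling for matrix approximation. ITCS 2015.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{DTTZ} C.~Dwork, K.~Talwar, A.~Thakurta, L.~Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC 2014.
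\bibitem{FFKN} D.~Feldman, A.~Fiat, H.~Kaplan, K.~Nissim. Private coresets. STOC 2009.
\bibitem{FX} V.~Feldman, D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM J. Comput.}, 2015.
\bibitem{FZ} V.~Feldman, T.~Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS 2021.
\bibitem{GGK} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi. Computational hardness of private coreset. arXiv:2602.17488.
\bibitem{PREM} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi, S.~Sachdeva. PREM: privately answering statistical queries with relative error. COLT 2025.
\bibitem{HLM} M.~Hardt, K.~Ligett, F.~McSherry. A simple and practical algorithm for differentially private data release. NIPS 2012.
\bibitem{HR} M.~Hardt, G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
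\bibitem{JLLS} A.~Jambulapati, J.~R.~Lee, Y.~P.~Liu, A.~Sidford. Sparsifying generalized linear models. STOC 2024.
\bibitem{KLSU} G.~Kamath, J.~Li, V.~Singhal, J.~Ullman. Privately learning high-dimensional distributions. COLT 2019.
\bibitem{KPS} S.~Khanna, A.~Putterman, M.~Sudan. Code sparsification and its applications. SODA 2024.
\bibitem{Lewis} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 1978.
\bibitem{MOS} B.~Mahpud, D.~Omer, O.~Sheffet. Differentially private approximation of the John ellipsoid. arXiv:2609.32606.
\bibitem{MS} B.~Mahpud, O.~Sheffet. A private approximation of the 2nd-moment matrix of any subsamplable input. NeurIPS 2025. arXiv:2505.14251.
\bibitem{Nar} S.~Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, 1980--81.
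\bibitem{UV} J.~Ullman, S.~Vadhan. PCPs and the hardness of generating private synthetic data. TCC 2011.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{sec:missing}

We first show that a direction has a short random description which is accurate at any point of $V$, including points that the dominating measure does not contain.

\begin{lemma}\label{lem:sketch}
Let $\lambda$ $k_0$-dominate a finite set $V$. Let $W\ge k_0$ and $\eta,\sigma\in(0,1)$. There is a family $\mathcal G$ of functions $V\to\R$ with
\[
\ln|\mathcal G|\le C_p\,\frac{W}{k_0\eta^p}\,\ln\frac2\sigma\,\ln\frac{2dW}{k_0\eta}
\]
and the following property. For every $u$ with $F_\lambda(u)\le W$ there is a random $G\in\mathcal G$ such that $\Pr[\,|G(x)-\ip xu|>\eta\,]\le\sigma$ for each $x\in V$.
\end{lemma}

\begin{proof}
Take $E$ from Fact~\ref{fact:blm}. Put $z(u)=k_0^{-1/p}Eu$ and $p'=p/(p-1)\in(1,2]$. Domination gives $|\ip xu|\le\|z(u)\|_p$ for $x\in V$. By the Hahn--Banach theorem, we can fix $y(x)\in\R^{d'}$ with $\|y(x)\|_{p'}\le1$ and $\ip xu=\ip{y(x)}{z(u)}$ for all $u$.

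Let $F_\lambda(u)\le W$, so that $\|z(u)\|_p\le D:=2(W/k_0)^{1/p}$. Round the entries of $z(u)$ toward zero to multiples of $\eta/(2d')$, and call the result $z$. Then $\|z\|_p\le D$ and $|\ip{y(x)}{z}-\ip xu|\le\eta/2$.

Draw an index $i$ with probability $|z_i|^p/D^p$, and a blank with the remaining probability. Set $Z(x)=D^py_i(x)z_i/|z_i|^p$, or $Z(x)=0$ on a blank. Since $(p-1)p'=p$,
\[
\E Z(x)=\ip{y(x)}{z},\qquad\E|Z(x)|^{p'}\le D^{p'}\|y(x)\|_{p'}^{p'}\le D^{p'}.
\]
By Fact~\ref{fact:vbe}, the mean of $N$ independent copies has expected error at most $4DN^{-1/p}$. For $N=\lceil(32D/\eta)^p\rceil$, its error exceeds $\eta/2$ with probability at most $\frac14$. Let $G$ be the pointwise median of $O(\ln(2/\sigma))$ independent such means. It has the required accuracy.

The function $G$ is determined by the list of drawn pairs $(i,z_i)$ and blanks. Each entry takes at most $1+d'(4d'D/\eta+1)$ values, from a set that does not depend on $u$. Let $\mathcal G$ consist of the functions given by all such lists.
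\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Write $F=F_{\mu+\nu}$. A direction in $Q_W$ can have $F(u)$ much larger than $W$, so we first partition $Q_W$. Say that a subset has \emph{width} $D$ if $F(u-u')\le D^pW$ for all $u,u'$ in it. Since $F(u)\le r_0^{-p}W$ on $Q_W$, the whole set has width $2/r_0$.

\emph{Halving the width.} Consider a cell of width $D\ge16$ and fix $u_0$ in it. Use Lemma~\ref{lem:sketch} with $\lambda=\mu+\nu$, accuracy $\frac1{16}$ and $\sigma=1/(3n)$. For each $u$ in the cell, some $G$ approximates $\ip{\cdot}{u-u_0}/D$ outside a set of $\mu$-mass at most $1$. Split the cell according to $G$.

Suppose $u,u'$ receive the same $G$, and let $v=u-u'$. We bound $F(v)$ in three parts.
\begin{itemize}
\item By domination, the two exceptional sets contribute at most $2F(v)/k_0\le F(v)/2$.
\item The other points with $h_u=1$ or $h_{u'}=1$ have $\mu$-mass at most $2W$. They satisfy $|\ip xv|\le D/8$, so they contribute at most $2W(D/8)^p$.
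\item On the remaining points, $|\ip xv|^p\le2^{p-1}(h_u(x)+h_{u'}(x))$. Together with $\nu$, they contribute at most $2^pW$.
\end{itemize}
Hence
\[
F(v)\le4W(D/8)^p+2^{p+1}W\le2(D/4)^pW\le(D/2)^pW .
\]
After at most $\log_2(2/r_0)$ splittings, all cells have width $16$. The partition does not depend on $X$. The logarithm of the number of cells is at most $\Lambda W/(3k_0)$.

\emph{The family.} Put $\eta'=2^{-p-1}\eta$. Fix a representative $u_0$ of each cell. Fix a set of $e^{O(1/\eta')}$ ramps that is an $\eta'$-net of all ramps in the supremum norm. Let $\mathcal G$ come from Lemma~\ref{lem:sketch} with bound $16^pW$, accuracy $\eta'$ and $\sigma=\theta/(4n)$. Let $\Psi(W,\eta)$ consist of all functions
\[
\psi(x)=\tilde\varphi\big(\ip{x}{u_0}+G(x)\big),
\]
where $\tilde\varphi$ is in the net, $u_0$ is a representative and $G\in\mathcal G$. Its size is as claimed.

Now let $X$, $\varphi$ and $u\in Q_W$ be given. Take the representative $u_0$ of the cell of $u$, and a net element $\tilde\varphi$ within $\eta'$ of $\varphi$. Since $(X+\mu)(V)\le4n$, some $G\in\mathcal G$ is within $\eta'$ of $\ip{\cdot}{u-u_0}$ outside a set of $(X+\mu)$-mass at most $\theta$. Consider $x$ outside this set. If $|\ip xu|\le\frac12$, then $\psi(x)=\varphi_u(x)=0$. Otherwise $h_u(x)\ge2^{-p}$, and $|\psi(x)-\varphi_u(x)|\le2\eta'\le\eta h_u(x)$.
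\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
For item~1, fix $z>0$. Maximize $\sum_ia_i$ over the compact set of $a\in[0,1]^n$ such that
\[
ka_i|\ip{x_i}{u}|^p\le F_a(u)+z\qquad\text{for all $i$ and all unit $u$}.
\]
Raising $a_i$ only relaxes the constraints of the other indices. So if $a_i<1$ at the maximum, then constraint $i$ is tight for some unit $u$. For that $u$ we have $a_i|\ip{x_i}{u}|^p\ge F_a(u)/k>0$. By Fact~\ref{fact:lewis}, applied to the vectors $a_i^{1/p}x_i$, there are at most $kd^{p/2}$ such indices. Let $z\to0$ along a sequence on which $a$ converges and the set $\{i:a_i<1\}$ is constant. The limit is $k$-flat and has at most $kd^{p/2}$ entries below $1$.

For item~2, let $\hat x_1,\dots,\hat x_m$ be the sample, and let $\mathcal E$ be the event in the definition of subsamplability. On $\mathcal E$ the sample contains no tail point, since one such point would violate the upper estimate. Hence $(1-|\tail|/n)^m\ge1-\beta$, which gives the bound on $|\tail|$. Also
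\[
\mathbf 1_{\mathcal E}\,(1-\alpha)M(u)\le\frac1m\sum_j|\ip{\hat x_j}{u}|^p\,\mathbf 1[\hat x_j\notin\tail].
\]
Taking expectations gives $(1-\alpha)(1-\beta)F_X\le F_{X\setminus\tail}$. Every record $x\notin\tail$ therefore satisfies
\[
|\ip xu|^p\le\frac{m(1+\alpha)}{n}F_X(u)\le\frac1kF_{X\setminus\tail}(u).
\]
So the indicator of $X\setminus\tail$ is $k$-flat.
\end{proof}

\end{document}
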